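# Strong Lottery Tickets in Narrow Attention Heads: An Optimal Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis (SLTH) asserts that pruning alone can turn a random network into an approximation of a prescribed one. Otsuka et al. (2026) proved it for multi-head attention (MHA) with heads of width $O(d\log(d/\epsilon))$, where $d$ is the embedding dimension and $\epsilon$ the error. Each random head must then be wider than the whole embedding, however narrow the target head is. We remove this requirement. For bounded tokens, a fixed number of heads, and target key and value dimensions $d_K$ and $d_V$, the widths
$$n_K=O\big(\sqrt{d_K}\,d^{1/3}\epsilon^{-4/3}\big),\qquad n_V=O\big(d_V\,d^{1/3}\epsilon^{-4/3}\big)$$
suffice whenever they are below $d$ by a polylogarithmic factor. The initialization and the class of targets are unchanged. We prove lower bounds that match both widths up to universal constants on a polynomial range of parameters. For incoherent targets and weights of scale $d^{-1/2}$, we obtain widths independent of $d$.

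## 1 Introduction

A large random network can contain subnetworks that perform well without training (Ramanujan et al. 2020). These are called *strong lottery tickets* (SLTs). Malach et al. (2020) proved that they exist in fully-connected networks, and Pensia et al. (2020) showed that a random *source* network need only be logarithmically wider than its *target*.

Otsuka et al. (2026) brought this theory to attention. They merge the query and key projections into one $d\times d$ matrix, do the same for the value and output projections, and approximate every entry by a subset sum. This takes a separate group of hidden units for each of the $d$ coordinates. Yet the merged matrices have rank at most the head dimension, which is usually much smaller than $d$. This raises the question: *how wide must a random head be to contain a narrow target head?*

**Theorem 1 (informal).** *On tokens of bounded norm, a random attention head of width $O(r\,d^{1/3}\epsilon^{-4/3})$ can, with high probability, be pruned to approximate any given head of width $r$ within $\epsilon$, provided this width is below $d$ by a polylogarithmic factor. For small $\epsilon$ with $r/\epsilon\le d^{1/30}$, this width is necessary up to a constant factor.*

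The construction stores the two low-rank factors of the target in block sums of small random weights. What remains of each pruned matrix is orthogonal to the blocks, so the two remainders enter the error only through their product.

The converse must exclude every mask, including masks that keep large weights and make them cancel. We reweight the random weights so that their products lie near a shifted lattice. Cancellation is then impossible, while the relevant moments change in a controlled way.

The paper makes three contributions:

- An existence theorem for MHAs that lowers the dependence on $d$ from $d\log d$ to $d^{1/3}$ for bounded tokens (Theorem 4).
- A bound independent of $d$ for incoherent targets at the usual weight scale (Corollary 6).
- Lower bounds that are simultaneously tight in the head dimension, the embedding dimension and the error (Theorem 7).

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. $U_i$ is row $i$ of $U$. The letters $C,c$ denote positive universal constants that may change between occurrences. A *pruning* of a matrix or vector sets some of its entries to zero.

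## 2 Preliminaries

### 2.1 Strong Lottery Ticket Hypothesis

Throughout, $A,B\in\mathbb R^{d\times n}$ have independent $U[-1,1]$ entries. A *pruned product* is a matrix $\hat A\hat B^\top$, where $\hat A,\hat B$ are prunings of $A,B$. We use two known results.

**Lemma 2 (Lueker 1998).** *Let $0<\xi<1$, and take at least $C\log(2/\xi)$ independent $U[-1,1]$ variables. With probability at least $1-\xi$, every point of $[-1/2,1/2]$ is within $\xi$ of a subset sum.*

**Lemma 3 (Otsuka et al. 2026, following Pensia et al. 2020).** *Let $W\in[-1,1]^{d\times d}$ have at most $h$ nonzero rows, or at most $h$ nonzero columns. If $0<\xi<1$ and $n\ge Ch\log(2d/\xi)$, then with probability at least $1-\xi$ some pruned product is within $\xi$ of $W$ in spectral norm.*

This is their entrywise approximation lemma, applied to the nonzero part of $W$ or its transpose.

### 2.2 Multi-head Attention Mechanisms

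Let $X\in\mathbb R^{T\times d}$ have the tokens $x_1,\dots,x_T$ as rows. Each token $i$ attends to a nonempty set of tokens, and $\mathrm{softmax}_i$ is the softmax restricted to that set. An MHA with $H$ heads outputs
$$\sum_{j=1}^H \mathrm{softmax}_i\big(x_i^\top W_{QK}^{(j)}X^\top\big)\,X\,W_{VO}^{(j)}$$
at token $i$. In each head,
$$W_{QK}=W_QW_K^\top/\sqrt{d_K},\qquad W_{VO}=W_VW_O,$$
where $W_Q,W_K\in\mathbb R^{d\times d_K}$ and $W_V,W_O^\top\in\mathbb R^{d\times d_V}$.

## 3 Strong Lottery Ticket Hypothesis for Narrow Heads

### 3.1 Setups

We use the model of Otsuka et al. The target has $d_K,d_V\le d$, and all its projections have norm at most 1. The source has $H$ heads with hidden dimensions $n_K,n_V$. Its weights are independent, with law $U[-n_K^{1/4},n_K^{1/4}]$ for queries and keys and $U[-1,1]$ for values and outputs.

After the scaling by $1/\sqrt{n_K}$, both merged matrices $Z_{QK},Z_{VO}$ of a pruned source head are pruned products. We take the input and output dimensions equal. Otherwise, the upper bounds hold by padding, with $d$ the larger of the two.

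Fix $\alpha\ge1$. A pruning of the source is an *$\epsilon$-ticket* if its output is within $\epsilon$ of the target's at every token, for every length $T$, every attention pattern and all inputs with $\|x_i\|\le\alpha$. The proof of Theorem 3 of Otsuka et al. yields an $\epsilon$-ticket with probability $1-\epsilon$ when
$$n_K\ge Cd\log\frac{8H\alpha^3d^{3/2}}{\epsilon},\qquad n_V\ge Cd\log\frac{2H\alpha d^{3/2}}{\epsilon}.\tag{1}$$
They take the upper bound $\alpha$ to be at least $\sqrt d$ in order to control the failure probability. We do not need this.

### 3.2 The Existence of SLTs Within Narrow Heads

**Theorem 4.** *Let $\epsilon,\eta\in(0,1)$, and put*
$$\Lambda_K=\sqrt{d_K},\quad \Lambda_V=d_V,\quad \delta_K=\frac{\epsilon}{2H\alpha^3},\quad \delta_V=\frac{\epsilon}{2H\alpha},\quad L=\log\frac{16Hd}{\delta_K\eta}.$$
*Suppose that for each $*\in\{K,V\}$ one of the following holds:*

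*(a) $n_*\ge N_*:=C\Lambda_*d^{1/3}\delta_*^{-4/3}$ and $N_*\le d/L^7$;*

*(b) $n_*\ge Cd\log\big(2+H\Lambda_*/(\eta\delta_*\sqrt d)\big)$.*

*Then, for every target, the source contains an $\epsilon$-ticket with probability at least $1-\eta$.*

Part (a) is the main improvement. For fixed $H,\alpha,\epsilon,\eta$ and head dimensions, it replaces $d\log d$ in (1) by $d^{1/3}$. Both widths remain sublinear for head dimensions up to $d^{2/3}/\mathrm{polylog}\,d$.

Part (b) covers all other parameters, and with $\eta=\epsilon$ it never exceeds (1) by more than a constant factor. For $\alpha=\sqrt d$, part (a) does not apply. There part (b) gives $n_V=O(d\log(2Hd_V/\epsilon))$, which removes $d$ from the logarithm, while $n_K$ keeps the order in (1).

The theorem rests on the following statement about matrices.

**Lemma 5.** *Let $W\in\mathbb R^{d\times d}$ have rank at most $r$ and norm at most $\lambda$, where $1/r\le\lambda\le1$. Let $\delta,\eta\in(0,1)$, $\Lambda=r\lambda$ and $L=\log(8d/(\delta\eta))$. Suppose that either*

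*(a) $C\Lambda d^{1/3}\delta^{-4/3}\le\min(n,\ d/L^7)$, or*

*(b) $n\ge Cd\log\big(2+\Lambda/(\eta\delta\sqrt d)\big)$.*

*Then, with probability at least $1-\eta$, some pruned product is within $\delta$ of $W$.*

**Proof Sketch of Theorem 4:** Consider $W=uv^\top$, where the entries of $u,v$ have size $d^{-1/2}$. In row $i$ of $A$, keep weights of size about $p$ and of the sign of $u_i$ until their sum is near $\sqrt n\,u_i$. This needs $np^2\approx\sqrt{n/d}$. Treat $B$ likewise.

The row averages then reproduce $W$. The deviations from those averages contribute an error of order $dp^3=d^{1/4}n^{-3/4}$, which equals $\delta$ at $n=d^{1/3}\delta^{-4/3}$. Rank $r$ uses $r$ blocks, and Lemma 3 handles the few rows of large norm. Appendices A.1–A.3 give the full proof.

The same construction loses its dependence on $d$ when the weights have the usual scale and the target is spread out.

**Corollary 6.** *Suppose instead that all source weights are $U[-d^{-1/2},d^{-1/2}]$. Suppose also that all target weights have modulus at most $\sqrt{\chi/d}$, where $\chi\ge1$. Let $n_K=md_K$ and $n_V=md_V$ for an integer $m$ with*
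$$m\ge C\max\{\chi^2,(H\alpha^3/\epsilon)^{4/3}\},\qquad d\ge\chi\, m\max(d_K,d_V)\log^3(8Hd/\eta).$$
*Then an $\epsilon$-ticket exists with probability at least $1-\eta$.*

### 3.3 The Absence of SLTs Within Narrower Heads

We return to the initialization of Section 3.1.

**Theorem 7.** *There is a universal $c>0$ with the following property. Let $H=\alpha=1$, and suppose that either*

*(V) $\epsilon\le c$, $\ d_V/\epsilon\le d^{1/30}$ and $n_V\le c\,d_Vd^{1/3}\epsilon^{-4/3}$, or*

*(K) $\epsilon\le c/\sqrt{d_K}$, $\ \sqrt{d_K}/\epsilon\le d^{1/30}$ and $n_K\le c\sqrt{d_K}\,d^{1/3}\epsilon^{-4/3}$.*

*Then there is a target for which the source contains no $\epsilon$-ticket, with probability $1-o(1)$ as $d\to\infty$.*

On this range, both widths in Theorem 4(a) are therefore optimal up to constants. The matrix version is as follows.

**Lemma 8.** *Let $1/r\le\lambda\le1$, $\ 0<\delta\le\lambda/100$ and $r\lambda/\delta\le d^{1/30}$. Suppose $n\le c\,r\lambda d^{1/3}\delta^{-4/3}$. Then there is a matrix $W$ of rank at most $r$ and norm at most $\lambda$ such that, with probability $1-o(1)$, no pruned product is within $\delta$ of $W$.*

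**Proof Sketch of Theorem 7:** Choose the target factors with random signs. From successful masks we extract rules for pruning fresh, independent rows, with comparable first and second moments. The lattice reweighting shows that these moments split into separate contributions from the hidden units.

A unit that contributes $e$ to the second moment contributes $O(e^{2/3})$ to the correlation with the target. Hölder's inequality then bounds the number of units from below. Appendices A.4–A.6 give the full proof.

## 4 Related Work

**Strong Lottery Tickets:** The closest work is Otsuka et al. (2026). We take from it the model, the reduction to merged matrices, and the idea of a softmax estimate independent of $T$. Its subset-sum method comes from Pensia et al. (2020), and Kumar and Natale (2026) develop a quantized version. These constructions have width at least linear in the layer dimension. Lemma 5(b) is a refinement of that method.

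**Lower Bounds:** Pensia et al. obtain a logarithmic lower bound by counting masks. Ferré et al. (2026) prove a polynomial dependence on $1/\epsilon$ when only whole neurons may be removed. Theorem 7 shows that, in narrow heads, a polynomial dependence occurs even with unrestricted masks.

Our reweighting draws on two classical ideas: the Fourier bound behind the inner-product extractor (Chor and Goldreich 1988), and the tensorization of maximal correlation (Witsenhausen 1975). The estimates we need are proved below.

**Randomly Weighted Transformers:** Liu, Andoni and Hsu (2026) simulate a target in a random transformer by choosing a larger input embedding. Here the embedding is fixed and only the masks are chosen.

## 5 Conclusion

For bounded tokens and fixed accuracy, the width needed to hide a narrow attention head grows as the cube root of the embedding dimension. The results are asymptotic, and we have not optimized the constants or the exponents $7$ and $1/30$. We do not prove optimality outside the range of Theorem 7, or in the parameters $H$ and $\alpha$.

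## References

- Chor, B.; Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17.
- Ferré, D.; Giroire, F.; Mallmann-Trenn, F.; Natale, E. 2026. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234.
- Kumar, A.; Natale, E. 2026. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.
- Latała, R. 2005. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.
- Liu, J.; Andoni, A.; Hsu, D. 2026. Fixed universal transformers. arXiv:2605.31423.
- Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12.
- Malach, E.; Yehudai, G.; Shalev-Shwartz, S.; Shamir, O. 2020. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
- Otsuka, H.; Chijiwa, D.; Okoshi, Y.; Fujiki, D.; Takeuchi, S.; Motomura, M. 2026. The strong lottery ticket hypothesis for multi-head attention mechanisms. *AAAI*. arXiv:2511.04217.
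- Pensia, A.; Rajput, S.; Nagle, A.; Vishwakarma, H.; Papailiopoulos, D. 2020. Optimal lottery tickets via subset sum: Logarithmic over-parameterization is sufficient. *NeurIPS*.
- Ramanujan, V.; Wortsman, M.; Kembhavi, A.; Farhadi, A.; Rastegari, M. 2020. What's hidden in a randomly weighted neural network? *CVPR*.
- Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Witsenhausen, H. S. 1975. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

## A Proofs of Main Theorems

We use two random matrix bounds.

- **Matrix Chernoff (Tropp 2012).** Let $\zeta_i$ be independent random vectors of dimension at most $d$, with $\|\sum\mathbb E\zeta_i\zeta_i^\top\|\le\tau$ and $\|\zeta_i\|^2\le\tau/L$. Then $\|\sum\zeta_i\zeta_i^\top\|\le8\tau$ except with probability $de^{-8L}$.
- **Latała (2005).** A $d\times d$ matrix with independent centered entries whose fourth moments are at most $\tau^4$ has expected norm at most $C\tau\sqrt d$.

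Our constructions use auxiliary randomness. This is harmless, since suitable masks exist whenever a construction succeeds.

### A.1 Approximation by Block Sums

**Lemma 9.** *Let $\lambda>0$ and $\chi\ge1$. Let $U,V\in\mathbb R^{d\times r}$ have squared norm at most $\lambda$ and squared row norms at most $\chi\lambda r/d$. Let $n=rm$, $\ L\ge\log(4d/\eta)$ and $\delta_0=\lambda^{3/4}d^{1/4}m^{-3/4}$. Assume that*

1. *$\delta_0\le\lambda$;*
2. *$\sqrt{\lambda/d}$ and all $|U_{i\ell}|,|V_{i\ell}|$ are at most $\sqrt m/256$;*
3. *$L\chi^{3/4}n\le d$ and $L^3\chi^{1/2}r\le d$.*

*Then, with probability at least $1-\eta$, some pruned product is within $C\delta_0$ of $UV^\top$.*

*Proof.* **Step 1: Pruning One Block.** Divide the columns into $r$ blocks of size $m$. For row $i$ and block $\ell$, set
$$\mu_{i\ell}=\max\big(|U_{i\ell}|,\sqrt{\lambda/d}\big),\qquad p=p_{i\ell}=16m^{-1/4}\mu_{i\ell}^{1/2},\qquad t=\sqrt m\,|U_{i\ell}|.$$
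Assumptions 1 and 2 give $mp\ge16$ and $p\le1$. Also $t\le mp^2/256$, and
$$\sum_i\mu_{i\ell}^2\le2\lambda,\qquad\sum_\ell\mu_{i\ell}^2\le2\chi\lambda r/d.\tag{2}$$

Call an entry of $A$ in this row and block a *candidate* if it has the sign of $U_{i\ell}$ (positive if $U_{i\ell}=0$) and modulus in $[p/2,p]$. The block *succeeds* if it has at least $mp/8$ candidates. By Chernoff's bound, this has probability $\pi\ge1-e^{-mp/32}\ge1/3$.

On success, the moduli of the candidates sum to at least $mp^2/16\ge t/\pi$. Order the candidates uniformly at random. Two consecutive partial sums of their moduli bracket $t/\pi$. Keep one of these two initial segments, chosen at random so that the conditional mean is $t/\pi$. On failure, keep nothing.

The kept sum $S$ has mean $\sqrt m\,U_{i\ell}$. The squares of the kept entries sum to at most $p(t/\pi+p)\le mp^3$. On success,
$$|S-\mathbb ES|\le p+3mp^2e^{-mp/32}\le Cp.$$
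On failure, $|S-\mathbb ES|\le mp^2$. Hence $\mathrm{Var}\,S\le Cp^2$. Prune $B$ in the same way, using $V$.

**Step 2: Decomposition.** Let $Q\in\mathbb R^{n\times r}$ have the normalized block indicators as columns. Put $\hat U=\hat AQ$ and $E=\hat A(I-QQ^\top)$, and define $\hat V,E'$ from $\hat B$ likewise. Then
$$\hat A\hat B^\top=\hat U\hat V^\top+EE'^\top.\tag{3}$$

**Step 3: The Remainder.** The blocks of a row $E_i$ are independent. Each is exchangeable and sums to zero. It is therefore centered, with covariance at most $\frac{mp^3}{m-1}I\preceq2p^3I$. By (2), Hölder's inequality and assumption 3,
$$\Big\|\sum_i\mathbb EE_iE_i^\top\Big\|\le2\max_\ell\sum_ip_{i\ell}^3\le C\delta_0,$$
$$\|E_i\|^2\le m\sum_\ell p_{i\ell}^3\le C\delta_0\chi^{3/4}\frac nd\le\frac{C\delta_0}L.$$
Matrix Chernoff gives $\|E\|^2\le C\delta_0$ except with probability $\eta/8$.

**Step 4: The Rounding Error.** The entries of $D=\hat U-U$ are independent and centered, so
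$$\Big\|\sum_i\mathbb ED_iD_i^\top\Big\|\le\frac Cm\max_\ell\sum_ip_{i\ell}^2\le Cm^{-3/2}\sqrt{\lambda d}=\frac{C\delta_0^2}\lambda.$$
Call a row *regular* if all its blocks with $mp\ge96L$ succeed. All rows are regular except with probability $dre^{-3L}\le\eta/8$. In a regular row, $|D_{i\ell}|\le CLp_{i\ell}/\sqrt m$, and hence
$$\|D_i\|^2\le CL^2\chi^{1/2}\frac rd\cdot\frac{\delta_0^2}\lambda\le\frac{C\delta_0^2}{\lambda L}.$$
Apply matrix Chernoff to the vectors $D_i\mathbf 1[i\text{ regular}]$. Except with total probability $\eta/4$, we get $\|D\|\le C\delta_0/\sqrt\lambda$.

The same bounds hold for $B$. By (3), the error is at most $C(\delta_0+\delta_0^2/\lambda)\le C\delta_0$. ∎

### A.2 Weight Approximation: Proof of Lemma 5

By the singular value decomposition, write $W=UV^\top$ with $\|U\|^2,\|V\|^2\le\lambda$ and $\|U\|_F^2,\|V\|_F^2\le\Lambda$.

**Part (a).** If $\delta\ge\lambda$, prune everything. Otherwise, for a large constant $C_1$, set
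$$m=\lceil C_1\lambda d^{1/3}\delta^{-4/3}\rceil\ge C_1,\qquad n_0=rm,\qquad\chi=dL/n_0.$$
Taking $C$ large in the hypothesis ensures $n_0\le d/L^7$.

Obtain $U',V'$ by zeroing the rows of $U,V$ whose squared norm exceeds $\chi\Lambda/d$. Each matrix has at most $n_0/L$ such rows. We approximate the three terms of
$$W=U'V'^\top+(U-U')V^\top+U'(V-V')^\top$$
on disjoint sets of columns.

Lemma 9 applies to the first term with $n_0$ columns and failure probability $\eta/2$. Its first two assumptions hold for large $C_1$. The third holds because
$$L\chi^{3/4}n_0/d=(L^7n_0/d)^{1/4}\le1,\qquad L^3\chi^{1/2}r/d\le(L^7n_0/d)^{1/2}\le1.$$
The error is at most $CC_1^{-3/4}\delta\le\delta/2$.

Apply Lemma 3 with $\xi=\delta\eta/4$ to each of the other terms. Each needs $O(n_0)$ columns. Adding the errors and failure probabilities proves (a).

**Part (b).** Let $W'$ keep the entries $W_{ij}$ with $\|V_j\|\le\|U_i\|$, so that $|W'_{ij}|\le\|U_i\|^2\le1$. We approximate $W'$ within $\delta/2$, using half of the columns and with failure probability $\eta/2$. The matrix $W-W'$ is treated symmetrically.

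*Assigning columns.* Put $\delta'=\eta\delta/\sqrt d$. For $\sigma\in\{1,\frac12,\frac14,\dots\}$, let
$$q(\sigma)=\lceil C_2\log(2+\sigma/\delta')\rceil.$$
Here $C_2$ is a large constant, and the constant in (b) is taken much larger. Let $\sigma_i$ be the least such $\sigma$ with $\sigma\ge\max(\|U_i\|^2,1/d)$. Then $\sum\sigma_i\le4\Lambda$. Concavity of the logarithm gives
$$\sum_iq(\sigma_i)\le n/8,\qquad q(\sigma)\le\sigma n/16\quad\text{for }\sigma\ge1/d.$$

Reveal the rows of $A$ in turn. For row $i$, take the least $g_i\ge0$ such that $\sigma=2^{g_i}\sigma_i\le1$ and at least $q(\sigma)$ unused columns $k$ have $|A_{ik}|\in(\sigma/2,\sigma]$. Assign $q(\sigma)$ of them to row $i$. Abort if no such $g_i$ exists or if more than $n/4$ columns have been used, and set undefined $g_i$ to zero. Keep $A_{ik}$ only when column $k$ is assigned to row $i$.

Given the past, a scale $\sigma$ fails with probability at most $e^{-\sigma n/64}$. Thus $\mathbb E[e^{g_i}\mid\text{past}]\le2$. Since $q(2^g\sigma)\le q(\sigma)+2C_2g$, the probability of aborting is at most
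$$de^{-n/64}+2^de^{-n/(16C_2)}\le\eta/4.$$
The last step holds because (b) makes $n$ a large multiple of $d+\log(1/\eta)$.

*Choosing subsets.* Condition on $A$, fix $(i,j)$, and let $\sigma$ be the scale chosen for row $i$. Over the columns assigned to $i$, the numbers $A_{ik}B_{jk}/\sigma$ are independent. Each lies in $[-\frac12,\frac12]$ with probability at least $\frac12$, and is uniform there given that event.

Apply Chernoff's bound, and then Lemma 2 to twelve disjoint groups. With probability $\pi\ge1-\xi$, where $\xi=Ce^{-cq(\sigma)}$, every point of $[-3,3]$ is within $\xi$ of a subset sum. On that event, randomize between the nearest subset sums below and above $W'_{ij}/(\sigma\pi)$ so as to have this conditional mean. Otherwise take the empty subset. These choices define $\hat B$.

The entries of $\hat A\hat B^\top-W'$ are independent and centered. Their fourth moments are at most $C\sigma^4\xi\le(c'\delta')^4$, where $c'\to0$ as $C_2\to\infty$. By Latała's bound, the expected error is at most $Cc'\eta\delta$. By Markov's inequality, it exceeds $\delta/2$ with probability at most $\eta/4$. ∎

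### A.3 SLT Existence: Proofs of Theorem 4 and Corollary 6

Suppose a head has $\|Z_{QK}-W_{QK}\|\le\delta_K$ and $\|Z_{VO}-W_{VO}\|\le\delta_V$. Its logits differ from the target's by a vector $e$ with $\|e\|_\infty\le\alpha^2\delta_K$.

The derivative of a softmax vector $\rho$ in direction $e$ has entries $\rho_k(e_k-\sum_l\rho_le_l)$. Its $\ell_1$ norm is at most the standard deviation of $e$ under $\rho$, hence at most $\|e\|_\infty$. The two attention-weighted token averages therefore differ by at most $\alpha^3\delta_K$, and each has norm at most $\alpha$. If all heads satisfy these bounds, the output error is at most
$$H(\alpha^3\delta_K+\alpha\delta_V).\tag{4}$$

For Theorem 4, apply Lemma 5 with failure probability $\eta/(2H)$ to each merged matrix. Use $(r,\lambda)=(d_K,d_K^{-1/2})$ for $W_{QK}$ and $(r,\lambda)=(d_V,1)$ for $W_{VO}$. Then (4) equals $\epsilon$. ∎

For Corollary 6, the pruned products are $d\,Z_{VO}$ and $d\sqrt{md_K}\,Z_{QK}$. Apply Lemma 9, with failure probability $\eta/(2H)$, to the target factors multiplied by $\sqrt\lambda$. Use $\lambda=d$ in the first case and $\lambda=d\sqrt m$ in the second.

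The three assumptions follow from $m\ge C\chi^2$ and the lower bound on $d$. The errors in $Z_{VO}$ and $Z_{QK}$ are at most $Cm^{-3/4}$ and $Cm^{-7/8}d_K^{-1/2}$, respectively. Now use (4). ∎

### A.4 Pruning Independent Rows

In Appendices A.4 and A.5, we take the parameters of Lemma 8 and put
$$s=r\lambda/\delta,\qquad p=(\delta/d)^{1/3},\qquad N=s/p=r\lambda d^{1/3}\delta^{-4/3}.$$
We assume $n\le N$. Since $r\le s$ and $1/\delta\le s\le d^{1/30}$,
$$s^9p\le d^{-1/30},\qquad N\le d^{17/45}.\tag{5}$$
Set
$$\gamma=4000sp^2,\qquad M=2\lceil C_3s\rceil,\qquad\Omega=\{t:(1000N)^{-1}\le|t|\le1\},$$
where the constant $C_3$ is fixed in Appendix A.5.

A *rule* is a random triple $(a,u,x)$. Here $a$ is uniform on $\Omega^n$, the vector $u$ is uniform on $\{\pm1\}^r$ and independent of $a$, and $x$ is a pruning of $a$. The pruning may depend on $a$, on $u$ and on further randomness.

**Lemma 10.** *Let $(a,u,x)$ and $(b,v,y)$ be independent rules, and let $R$ be a fixed invertible matrix. Suppose that, almost surely, $\|Rx\|^2\le\gamma$, $\ \|R^{-\top}y\|^2\le\gamma$, and the supports of $x$ and $y$ share at most $M$ indices. Put $Z=\langle x,y\rangle$. If $\mathbb EZ^2\le3sp^5$, then*
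$$\mathbb E[Z\langle u,v\rangle]\le\big(C(n/N)^{1/3}+o(1)\big)sp^3.$$

*Proof.* Note that $|Z|=|\langle Rx,R^{-\top}y\rangle|\le\gamma$. Put
$$\omega_0=1/(20M\gamma),\qquad\Delta=Cs^4p\log^2d=o(1).$$

**Step 1: The Reweighting.** Let $\kappa\ge0$ be the 1-periodic symmetric triangular bump with mean 1 supported on $[\frac1{4M},\frac1{2M}]+\mathbb Z$. Its Fourier coefficients satisfy $|\hat\kappa(j)|\le\min(1,CM^2/j^2)$. We will use the following fact:

> (∗) A sum of between 1 and $M$ points of the support of $\kappa$ is at distance at least $1/(4M)$ from $\mathbb Z$.

Fix $\omega\in[\omega_0/(10M),2\omega_0]$. Then $1/\omega\le Cs^3p^2$ and $|\omega Z|\le1/(10M)$. On $L^2(\Omega)$ with the uniform probability measure, let $P$ have kernel $1$ and let $D$ have kernel $\kappa(\omega tt')-1$.

By Plancherel's theorem, the kernel $e^{2\pi\mathrm ij\omega tt'}$ has operator norm at most $(|j|\omega)^{-1/2}$. Summing the Fourier series gives $\|D\|\le C\sqrt{M/\omega}$.

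The integral of $\kappa-1$ over any interval has modulus at most 2. Hence $|D1(t)|\le C/(\omega|t|)$, which gives $\|D1\|\le C\sqrt N/\omega$ and $|\langle1,D1\rangle|\le C\log d/\omega$. Therefore
$$\|D\|\le\Delta,\qquad\|D1\|\le\Delta/\sqrt n,\qquad|\langle1,D1\rangle|\le\Delta/n.$$

Let $z$ be complex with $|z|\le1/(2\Delta)$. Split $L^2(\Omega)$ into the constants and their orthogonal complement. The norms of the four blocks of $P+zD$ are bounded by the entries of
$$\begin{pmatrix}1+\frac1{2n}&\frac1{2\sqrt n}\\[2pt]\frac1{2\sqrt n}&\frac12\end{pmatrix},$$
a matrix of norm at most $1+1/n$. Thus $\|(P+zD)^{\otimes n}\|\le e$. By Cauchy's estimate, the coefficient of $z^j$ in this polynomial has norm at most $e(2\Delta)^j$.

Let $F=\langle f,g\rangle$, where $f$ is a vector-valued function of the first rule and $g$ of the second. Write $\kappa_k=\kappa(\omega a_kb_k)$. Then
$$\mathbb E\Big[F\prod_k\kappa_k\Big]=\big\langle\mathbb E[f|a],\,(P+D)^{\otimes n}\,\mathbb E[g|b]\big\rangle.$$
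Truncating the polynomial after degree 0, or after degree 1, yields
$$\Big|\mathbb E\Big[F\prod_k\kappa_k\Big]-\mathbb EF\Big|\le C\Delta\|f\|_{L^2}\|g\|_{L^2},\tag{6}$$
$$\Big|\mathbb E\Big[F\prod_k\kappa_k\Big]-\mathbb EF-\sum_k\mathbb E[F(\kappa_k-1)]\Big|\le C\Delta^2\|f\|_{L^2}\|g\|_{L^2}.\tag{7}$$
Inequality (6) also holds conditionally on one pair $(a_k,b_k)$, with the product over the other indices.

**Step 2: Localizing the Moments.** We treat two choices of $F=\varphi(Z)w$ together:

- $\varphi(t)=t$, $\ w=\langle u,v\rangle$ and $\Gamma=\gamma r$;
- $\varphi(t)=t^2$, $\ w=1$ and $\Gamma=\gamma^2$.

In both cases $F=\langle f,g\rangle$ with $\|f\|,\|g\|\le\sqrt\Gamma$. Indeed, take $f=Rx\otimes u$ or $f=Rx\otimes Rx$, and the analogous $g$.

If $\prod_k\kappa_k>0$, then (∗) and $|\omega Z|\le1/(10M)$ force $x$ and $y$ to have disjoint supports. So $F\prod_k\kappa_k=0$. Average (7) over $\omega$ uniform in $[\omega_0,2\omega_0]$, and put $\psi(t)=1-\mathbb E_\omega\kappa(\omega t)$. This gives
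$$\mathbb EF=\sum_k\mathbb E[F\psi(a_kb_k)]+O(\Gamma\Delta^2).\tag{8}$$
We have $\psi(t)=1$ for $|t|\le\gamma$. Also $|\psi(t)|\le2/(\omega_0|t|)$, so
$$\sum_k\mathbb E|\psi(a_kb_k)|\le CN\omega_0^{-1}\log^2d\le\Delta.\tag{9}$$

**Step 3: Conditioning on One Coordinate.** Fix $k$, condition on $(a_k,b_k)$, and put $t=a_kb_k$. If $|t|\ge1/\omega_0$, choose $\omega\in[\omega_0,2\omega_0]$ with $\omega t\in\mathbb Z$. Otherwise choose $\omega=\omega_0/(10M)$. Either way, $\omega t$ is within $1/(10M)$ of $\mathbb Z$.

Let $\mathcal E$ be the event $\prod_{l\ne k}\kappa_l>0$. On $\mathcal E$, the supports share no index other than $k$. Otherwise (∗) would give
$$|\omega Z|\ge\frac1{4M}-\frac1{10M}>\frac1{10M}.$$
Thus $Z=x_ky_k$ on $\mathcal E$.

Let $\theta_k=\Pr[x_k\ne0\mid a_k]$ and $\theta_k'=\Pr[y_k\ne0\mid b_k]$. If $|t|>\gamma$, then $x_ky_k=0$ on $\mathcal E$. The conditional form of (6), applied to $\mathbf 1[x_k\ne0]\mathbf 1[y_k\ne0]$, then gives $\theta_k\theta'_k\le C_4\Delta\sqrt{\theta_k\theta'_k}$ for a constant $C_4$. Define
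$$\tilde x_k=x_k\mathbf 1[\theta_k>C_4\Delta],\qquad\tilde y_k=y_k\mathbf 1[\theta'_k>C_4\Delta].$$
We have just shown that $|t|\le\gamma$ whenever both indicators equal 1.

On $\mathcal E$, the variable $F$ equals
$$F_k=\varphi(t)\,\mathbf 1[|t|\le\gamma]\,\mathbf 1[x_k\ne0]\,\mathbf 1[y_k\ne0]\,w.$$
Conditionally, $F_k$ also has the form $\langle f,g\rangle$ with $\|f\|,\|g\|\le\sqrt\Gamma$. By (6), the conditional means of $F$ and $F_k$ differ by $O(\Gamma\Delta)$.

If both $\theta_k$ and $\theta_k'$ exceed $C_4\Delta$, then $F_k=\varphi(\tilde x_k\tilde y_k)w$. If not, then $\tilde x_k\tilde y_k=0$, and the conditional mean of $|F_k|$ is at most $\Gamma\theta_k\theta'_k\le C_4\Gamma\Delta$. In all cases,
$$\mathbb E[F\mid a_k,b_k]=\mathbb E[\varphi(\tilde x_k\tilde y_k)w\mid a_k,b_k]+O(\Gamma\Delta).$$

Insert this into (8). Use (9) and the fact that $\psi(a_kb_k)=1$ whenever $\tilde x_k\tilde y_k\ne0$. The total error is $O(\Gamma\Delta^2)$. For the two choices of $F$, this is $O(s^9p\log^4d)$ times $sp^3$ and $sp^5$, respectively. By (5) and the independence of the rules,
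$$\mathbb E[Z\langle u,v\rangle]=\sum_k\big\langle\mathbb E[\tilde x_ku],\mathbb E[\tilde y_kv]\big\rangle+o(sp^3),\tag{10}$$
$$\mathbb EZ^2=\sum_k\mathbb E\tilde x_k^2\;\mathbb E\tilde y_k^2+o(sp^5).\tag{11}$$

**Step 4: The Contribution of One Unit.** Let $\xi$ be the inner product of $u$ with a fixed unit vector. It is independent of $a_k$, and $\mathbb E|\xi|^3\le C$. Since $\tilde x_k\in\{0,a_k\}$, every $\beta>0$ satisfies
$$\tilde x_k\xi\le\beta\tilde x_k^2+(a_k\xi-\beta a_k^2)_+.$$
The density of $a_k$ is at most 1, and $\int(t\xi-\beta t^2)_+\,dt=|\xi|^3/(6\beta^2)$. Taking expectations and optimizing over $\beta$ gives
$$\|\mathbb E[\tilde x_ku]\|\le C(\mathbb E\tilde x_k^2)^{2/3}.$$
The same holds for $\tilde y_k$. By Hölder's inequality and (11), the sum in (10) is at most
$$Cn^{1/3}(4sp^5)^{2/3}\le C(n/N)^{1/3}sp^3.\qquad∎$$

### A.5 From Masks to Rules: Proof of Lemma 8

Let $u_i,v_j$ be independent uniform vectors in $\{\pm1\}^r$. Let $U,V$ have rows $u_i/\sqrt d$ and $v_j/\sqrt d$, and put $W=\frac\lambda2UV^\top$. Since $\mathbb E\|U^\top U-I\|_F^2\le r^2/d$, both Gram matrices are within $0.01$ of $I$ with probability $1-o(1)$. In that case $\|W\|\le\lambda$.

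We show that, on an event of probability $1-o(1)$, any prunings with $\|\hat A\hat B^\top-W\|\le\delta$ force $n\ge cN$. Fubini's theorem then gives a fixed $W$ as required. Write $a_i,b_j$ for the rows of $A,B$, and $x_i,y_j$ for those of $\hat A,\hat B$.

**Step 1: Balancing the Factors.** Append the rows of $d^{-3}I_n$ to $\hat A$ and $\hat B$, obtaining $\bar A$ and $\bar B$. Their singular values lie in $[d^{-3},2d]$. The singular values of the product change by at most $3d^{-2}=o(\delta)$.

Let $\bar A\bar B^\top=O_1\Sigma O_2^\top$ be the thin singular value decomposition. Both factors have rank $n$, so there is an invertible $R_0$ with
$$\bar AR_0^\top=O_1\Sigma^{1/2},\qquad\bar BR_0^{-1}=O_2\Sigma^{1/2},\qquad\|R_0^{\pm1}\|\le2d^4.$$
Round its entries to multiples of $d^{-20}$ to obtain $R$. Then $\|R^{\pm1}-R_0^{\pm1}\|\le Cd^{-11}$, and $R$ belongs to a fixed set $\mathcal R$ of at most $\exp(CN^2\log d)$ invertible matrices. By Weyl's inequality:

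> (∗∗) The largest $r$ squared singular values of $\hat AR^\top$ and of $\hat BR^{-1}$ are at most $2\lambda$. The others are at most $2\delta$.

In particular, $\sum_i\|Rx_i\|^2\le4N\delta=\gamma d/1000$. So at most $d/1000$ rows have $\|Rx_i\|^2>\gamma$. The same holds for $R^{-\top}y_j$.

**Step 2: Bounding the Overlap.** Fix $R\in\mathcal R$ and put $G=R^\top R$. Choose $J\subseteq[n]$ to minimize $\det G_{JJ}$, the empty determinant being 1. Let $\tilde G$ be the Schur complement of $G_{JJ}$. For $S\subseteq J^c$ and $x\in\mathbb R^n$,
$$\det\tilde G_{SS}=\frac{\det G_{J\cup S,J\cup S}}{\det G_{JJ}}\ge1,\qquad\|Rx\|^2\ge x_{J^c}^\top\tilde G\,x_{J^c}.$$

Let $a$ be uniform on $[-1,1]^n$. Consider the event that some pruning $x$ of $a$ has $\|Rx\|^2\le\gamma$ and exactly $h$ nonzero entries outside $J$. By the volume of an ellipsoid, its probability is at most
$$\binom nh(C\gamma/h)^{h/2}\le(Cs/h)^{3h/2}.$$
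Fix $C_3$ so that the sum over $h>M/2$ is at most $10^{-3}$.

By Jacobi's identity for complementary minors, $J^c$ minimizes the principal minors of $G^{-1}$. The same estimate therefore holds for prunings $y$ with $\|R^{-\top}y\|^2\le\gamma$, counting nonzero entries inside $J$.

Call a pruning $x$ of $a$ *admissible* if either $x=0$, or $a\in\Omega^n$, $\|Rx\|^2\le\gamma$ and $x$ has at most $M/2$ nonzero entries outside $J$. Define admissibility of $y$ using $R^{-\top}$ and the entries inside $J$. The supports of admissible $x$ and $y$ share at most $M$ indices.

A random row lies outside $\Omega^n$, or satisfies the event above for some $h>M/2$, with probability at most $0.002$. By Hoeffding's inequality, each of $A,B$ has at most $d/200$ such rows, except with probability $e^{-cd}$. Since $N^2\log d=o(d)$, this holds for all $R\in\mathcal R$ at once with probability $1-o(1)$.

For the $R$ of Step 1, zero all inadmissible rows of $\hat A$ and $\hat B$. This affects at most $d/100$ rows of each and preserves (∗∗).

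**Step 3: The Empirical Moments.** With these modified rows, define
$$\Phi=\frac1d\sum_iRx_iu_i^\top,\qquad\Psi=\frac1d\sum_i(Rx_i)(Rx_i)^\top.$$
Define $\Phi',\Psi'$ from $R^{-\top}y_j$ and $v_j$. By (∗∗) and $sp\le1$,
$$\|\Phi\|_F^2\le\frac{2\lambda r}d=2sp^3,\qquad\|\Psi\|_F^2\le\frac{4(r\lambda^2+n\delta^2)}{d^2}\le8sp^5.\tag{12}$$
The same bounds hold for $\Phi',\Psi'$.

Let $U',V'$ be $U,V$ with the same rows zeroed. Then
$$\|U'V'^\top\|_F^2\ge0.99r-2(1.01)r/100\ge0.9r.$$
The nuclear norm of $U'V'^\top$ is at most $\|U'\|_F\|V'\|_F\le r$. Pairing this matrix with the original pruned product gives
$$\langle\Phi,\Phi'\rangle=\frac1d\langle\hat A\hat B^\top,U'V'^\top\rangle\ge\frac{0.45\lambda r-\delta r}d\ge0.4sp^3.\tag{13}$$

**Step 4: Passing to Fresh Rows.** Fix $R\in\mathcal R$ and set
$$\Theta(x,u)=\Big(\frac{Rxu^\top}{\sqrt{\gamma r}},\ \frac{(Rx)(Rx)^\top}\gamma\Big).$$
This vector has dimension at most $2N^2$, and norm at most $\sqrt2$ when $x$ is admissible. For $\|\vartheta\|\le1$, let
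$$h_\vartheta(a,u)=\max_{x\text{ admissible for }a}\langle\vartheta,\Theta(x,u)\rangle.$$
This function is $\sqrt2$-Lipschitz in $\vartheta$. It takes values in $[0,\sqrt2]$, because $x=0$ is admissible.

By Bernstein's inequality, its empirical mean over the pairs $(a_i,u_i)$ exceeds $2\mathbb Eh_\vartheta+t$ with probability at most $e^{-cdt}$. Take a union bound over $\mathcal R$ and a $1/d$-net of the unit ball. With probability $1-o(1)$, for all $R$ and $\vartheta$,
$$\frac1d\sum_ih_\vartheta(a_i,u_i)\le2\mathbb Eh_\vartheta+\zeta,\qquad\zeta=\frac{CN^2\log d}d.\tag{14}$$

Let $\mathcal C$ be the set of means $\mathbb E\Theta(x,u)$ over all randomized admissible choices of $x$, for a fresh uniform pair $(a,u)\in[-1,1]^n\times\{\pm1\}^r$. This set is convex, with support function $\mathbb Eh_\vartheta$. Put $\bar\Theta=\frac1d\sum_i\Theta(x_i,u_i)$. By (14),
$$\mathrm{dist}\big(\tfrac12\bar\Theta,\mathcal C\big)=\max_{\|\vartheta\|\le1}\big(\tfrac12\langle\vartheta,\bar\Theta\rangle-\mathbb Eh_\vartheta\big)\le\zeta/2.$$
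Hence some admissible way of pruning a fresh row satisfies
$$\big\|\mathbb E[Rxu^\top]-\tfrac12\Phi\big\|_F\le\zeta\sqrt{\gamma r},\qquad\big\|\mathbb E[(Rx)(Rx)^\top]-\tfrac12\Psi\big\|_F\le\zeta\gamma.$$
These errors are at most $C\zeta\sqrt N$ times $\sqrt{sp^3}$ and $\sqrt{sp^5}$, respectively. By (5), $\zeta\sqrt N\le Cd^{-1/18}\log d=o(1)$.

Do the same for $B$, and run the two procedures independently. By (12) and (13),
$$\mathbb E[\langle x,y\rangle\langle u,v\rangle]\ge(0.1-o(1))sp^3,\qquad\mathbb E\langle x,y\rangle^2\le(2+o(1))sp^5.$$
Finally, condition on $a,b\in\Omega^n$. Admissible prunings vanish outside $\Omega^n$, so this multiplies both expectations by a factor in $[1,1.01]$. We obtain two rules that satisfy the hypotheses of Lemma 10. Its conclusion gives $0.1-o(1)\le C(n/N)^{1/3}$, so $n\ge cN$. ∎

### A.6 SLT Absence: Proof of Theorem 7

On sequences of length 1, the attention output is $x_1^\top W_{VO}$. Every $\epsilon$-ticket therefore has
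$$\|Z_{VO}-W_{VO}\|\le\epsilon.\tag{15}$$
Case (V) follows from Lemma 8 with $(r,\lambda,\delta)=(d_V,1,\epsilon)$. The matrix given by the lemma factors as $W_VW_O$ with both norms at most 1.

For case (K), take $W_{VO}=e_1e_1^\top$. Take $W_{QK}$ from Lemma 8 with $(r,\lambda,\delta)=(d_K,d_K^{-1/2},72\epsilon)$. It factors as $W_QW_K^\top/\sqrt{d_K}$ with both norms at most 1.

Consider three tokens $z,-z,q$ in the unit ball, where the third attends to the first two. The target output at that token is $\tanh(q^\top W_{QK}z)\,z^\top W_{VO}$, and the source output has the same form. By (15), an $\epsilon$-ticket satisfies
$$|z_1|\cdot\big|\tanh(q^\top Z_{QK}z)-\tanh(q^\top W_{QK}z)\big|\le2\epsilon.$$

Take $z=(2e_1\pm z')/3$ with $\|z'\|\le1$, so that $|z_1|\ge1/3$. Since $|q^\top W_{QK}z|\le1$ and $\epsilon\le0.01$, both hyperbolic tangents lie in $[-0.83,0.83]$. On that interval, $\mathrm{artanh}$ is 4-Lipschitz. Thus $|q^\top(Z_{QK}-W_{QK})z|\le24\epsilon$ for both signs.

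Subtracting the two cases gives $\|Z_{QK}-W_{QK}\|\le72\epsilon$. For $c$ small enough, Lemma 8 excludes this with probability $1-o(1)$. ∎
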